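# Exact Conditions for Consensus Control of Dynamic Polarization by Moving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents overreact to their neighbors, consensus becomes unstable and opinions oscillate. We determine when controlled agents, possibly just one, can undo this in the minimally-nonlinear opinion dynamics (M-NOD) of Kumar and Yao. The network is any weighted digraph in which the controlled agents reach everyone. We prove that consensus is locally exponentially stabilizable, by inputs that may depend on the initial state, if and only if the linear modes transverse to the coarsest equitable partition are stable. Thus the cubic term removes every other obstruction present in the linearization. If the cubic is continued by a saturation, the same condition characterizes global stabilization. If, in addition, the partition consists of singletons, every initial state can be steered to exact consensus in finite time, at every reactivity rate. The global step rests on a result for all smooth, odd, saturating responses: each such network admits a periodic zigzag input, independent of the opinions, that makes consensus a globally attracting fixed point of the period map. On the complete graph in the polarization regime, anchoring cannot stabilize consensus while two agents remain free, contrary to an earlier claim. Nevertheless, one moving agent takes the polarized orbit to exact consensus in two steps.

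**Index Terms:** Opinion dynamics, polarization, consensus, equitable partitions, nonlinear controllability.

## I. Introduction

Oscillating disagreement can arise in a network without hostile ties or outside forcing. Kumar and Yao [1] showed this for M-NOD, in which each agent responds to its neighbors through a cubic function. On the complete graph, increasing the reactivity destabilizes consensus and produces two clusters that swap positions at every step. They called this dynamic polarization, and asked how little intervention restores consensus. Their answer was that anchoring one opinion suffices. However, their proof assumes that all uncontrolled agents already share one opinion, and small differences between those agents grow whatever the anchor does. The control question is therefore unsettled even on the complete graph.

For linear networks, symmetries and equitable partitions obstruct control by leaders [2]. They are not the only obstructions, since a network without them may still be uncontrollable [3]. Accordingly, the analysis of symmetric linear networks in [4] assumes controllability of the quotient network. Symmetry obstructions extend to nonlinear networks [5], [6] and to differential flatness [7], but as necessary conditions only. A claim that one node controls every bidirectional nonlinear network was refuted in [8].

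Positive results exist in other settings. Single-node pinning [9] and global consensus under input saturation [10] impose conditions on the coupling gains, which here are fixed and destabilizing. One moving leader can steer bounded-confidence dynamics to consensus [11], but there the interactions contract the opinion range. Accessibility has been characterized for a class of recurrent neural networks [12], but accessibility does not imply stabilization. We know of no necessary and sufficient condition for global stabilization of an overreacting network on an arbitrary digraph.

Two difficulties stand in the way. Near consensus, a mode can be both unstable and unaffected, to first order, by the input. Far from consensus, a leader must break up oscillations among agents that it influences only through a long chain of bounded responses.

Our main contribution is such a condition. We assume throughout that the leaders reach every agent, and stabilizing inputs may depend on the initial state.

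1. For M-NOD, consensus is locally stabilizable exactly when the modes transverse to the coarsest equitable partition are stable (Theorem 1).
2. For every saturating response, a periodic input that uses no measurements makes consensus globally attracting for the period map (Theorem 2).
3. For M-NOD with saturation, the condition in item 1 characterizes global stabilizability. If the partition consists of singletons, exact consensus is reachable in finite time from every state (Theorem 3).

Finally, for the unmodified model on the complete graph in the polarization regime, we find all states that one agent can steer to consensus (Theorem 4).

Several ideas are borrowed. Oddness as a source of local controllability goes back to Brunovský [13], and linearizing along a closed trajectory is Coron's return method [14]. The sphere of zigzags comes from Pinkus's proof of the Hobby–Rice theorem [15]. Stabilization by periodic forcing is the theme of vibrational control [16]. The inputs in Theorems 1–3 depend on the network, and their existence is proved nonconstructively.

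**Notations:** Scalar functions, powers, quotients and inequalities act entrywise on vectors, and $\circ$ is the entrywise product. The all-ones vector is $\mathbf 1$, $\|\cdot\|$ is the maximum norm, and $\operatorname{ran}$ denotes the range of a matrix.

## II. Problem Setup: M-NOD with Controlled Agents

Let $W$ be a nonnegative row-stochastic $N\times N$ matrix, with self-weights allowed. Agent $j$ influences agent $i$ if $W_{ij}>0$. Opinions evolve by $v_{t+1}=v_t-\phi((I-W)v_t)$, where $\phi$ is odd and $C^1$. M-NOD is the case
$$\phi(y)=\gamma(y-ay^3),\qquad \gamma,a>0. \tag{1}$$

**Definition 1:** The response $\phi$ is *cubic near zero* if (1) holds near $0$. It is *saturating* if it is bounded, concave on $[0,\infty)$, and $\gamma:=\phi'(0)>0$.

The *saturated M-NOD* follows (1) for $|y|\le 1/\sqrt{3a}$ and is constant on each remaining half-line. It has both properties, and it retains the stable polarized orbits of [1, Theorem 2]. The hyperbolic tangent is also saturating. Global results need a modification of (1), because some of its trajectories stay away from consensus under every input (Theorem 4).

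The opinions $u_t\in\mathbb R^m$ of $m\ge1$ *leaders* are assigned freely. The other $n=N-m\geq 1$ agents are *followers*, with opinions $x_t$. Let $W_F$ and $B$ contain the weights that followers give to followers and to leaders, respectively, and put $M=I-W_F$. Then
$$x_{t+1}=f(x_t,u_t):=x_t+\phi(Bu_t-Mx_t). \tag{2}$$
By translation invariance, we take the target opinion to be $0$.

**Standing assumption:** Every follower can be reached from a leader along a directed path.

It follows that $M^{-1}=\sum_k W_F^k\ge0$ and that $D:=M^{-1}B$ is row-stochastic. The *lag* $e_t=Du_t-x_t$ satisfies
$$e_{t+1}=F(e_t)+D(u_{t+1}-u_t),\qquad F(e):=e-\phi(Me). \tag{3}$$
A *word* is a finite input sequence, and juxtaposition denotes concatenation. The state reached from $x$ under the word $w$ is $\Phi_w(x)$. Oddness gives $\Phi_{-w}(-x)=-\Phi_w(x)$.

**Definition 2:** A partition of the followers is *equitable* if any two followers in one cell give the same weight to each leader and the same total weight to each cell.

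The vectors constant on the cells of a partition form its *partition space* $P$. The partition is equitable exactly when $MP=P$ and $\operatorname{ran}B\subset P$. Intersections of partition spaces are partition spaces, so there is a smallest equitable one, denoted $E$. It is found by color refinement, and $f(E\times\mathbb R^m)\subset E$. Define
$$A=I-\gamma M,\qquad \rho_\perp=\text{spectral radius of the map induced by }A\text{ on }\mathbb R^n/E,$$
with $\rho_\perp=0$ if $E=\mathbb R^n$.

**Definition 3:** Consensus is *locally stabilizable* if, for each $\epsilon>0$, every sufficiently small $x_0$ admits an input for which $\|x_t\|+\|u_t\|<\epsilon$ for all $t$ and $(x_t,u_t)\to0$ exponentially. It is *globally stabilizable* if, in addition, every $x_0$ admits an input for which $(x_t,u_t)\to0$ exponentially.

**Problem Statement:** Characterize the networks and leader sets for which consensus is locally or globally stabilizable, and determine what the leaders can still achieve on the others.

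Besides elementary complex algebraic geometry [17], we use two standard theorems.

- *Borsuk–Ulam* [18]. A continuous odd map from the boundary of a centrally symmetric convex body in $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.
- *Stable manifold* [19, Section 5]. Let $g$ be a $C^1$ map, not necessarily invertible, with $g(0)=0$. Let $E^s$ be the spectral subspace of its derivative at $0$ for the eigenvalues of modulus less than one. There is a $C^1$ manifold through $0$, tangent to $E^s$, on which $\|g^t(x)\|\le C\mu^t\|x\|$ for some $C$ and $\mu<1$.

## III. Main Results I: Local Stabilization over Arbitrary Directed Graphs

In this section $\phi$ is cubic near zero. Lemma 1 shows that the cubic dynamics obey no hidden algebraic constraint that would confine them to a set of smaller dimension than $E$.

**Lemma 1:** Let $F$ be the polynomial map on $\mathbb C^n$ given by (1) and (3). Let $Z\subset\mathbb C^n$ be a nonempty irreducible algebraic set with $F(Z)\subset Z$ and $Z+D\mathbb C^m=Z$. Then $\dim Z\ge\dim E$.

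*Proof:* See Appendix A. ∎

Call a word $w$ *regular at* $x\in E$ if $\operatorname{ran}\partial_w\Phi_w(x)=E$. This range always lies in $E$, so regularity is an open condition on $x\in E$.

**Lemma 2:** For some length $L$, there are arbitrarily small words of length $L$ that begin with $0$ and are regular at $0$.

*Proof:* Small words of fixed length use $\phi$ only near zero, so we may assume (1). Let $Z_t\subset E\otimes\mathbb C$ be the Zariski closure of the image of the polynomial map
$$(w,u)\mapsto Du-\Phi_w(0),\qquad w\in(\mathbb C^m)^t,\ u\in\mathbb C^m. \tag{4}$$
Each $Z_t$ is irreducible and invariant under translation by $D\mathbb C^m$. Prefixing a zero to $w$ gives $Z_t\subset Z_{t+1}$, so $Z_t$ equals a fixed set $Z$ for large $t$. Since $F(Du-\Phi_w(0))=Du-\Phi_{wu}(0)$, we have $F(Z)\subset Z$. Lemma 1 gives $Z=E\otimes\mathbb C$.

For such a $t$, the map (4) has generic rank $\dim E$. A nonzero polynomial minor cannot vanish on a real neighborhood of $0$. Hence there are arbitrarily small real $w$ with
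$$\operatorname{ran}\partial_w\Phi_w(0)+\operatorname{ran}D=E.$$

Now prefix $n$ zeros to $w$. The linearization over these steps is the pair $(A,\gamma B)$. Its controllable subspace is $M$-invariant and contains $\operatorname{ran}B$, so it contains $\operatorname{ran}D$. Thus any $Dc$ can be produced as a first-order variation of the state at the start of $w$. Because $f(x+Dc,u+c)=f(x,u)+Dc$, adding $c$ to every letter of $w$ carries this variation to the end. The prefixed word is therefore regular at $0$. ∎

A regular word need not return to consensus. Lemma 3 uses oddness to close the loop. Here $E^s$ is the stable subspace of $A$.

**Lemma 3:** If $\rho_\perp<1$, there are arbitrarily small words $w$ of length $(n+1)L$ with
$$\Phi_w(0)=0,\qquad \operatorname{ran}\partial_w\Phi_w(0)+E^s=\mathbb R^n .$$

*Proof:* The space $\mathbb R^n/(E+E^s)$ is a quotient of both $\mathbb R^n/E$ and $\mathbb R^n/E^s$. The spectra of $A$ on these two spaces are disjoint, so $E+E^s=\mathbb R^n$. Since $A$ is invertible on $\mathbb R^n/E^s$,
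$$A^kE+E^s=\mathbb R^n\qquad(k\ge0). \tag{5}$$

Fix a small $\epsilon_n>0$. For $j=n,n-1,\dots,0$, use Lemma 2 to choose a word $w_j$, regular at $0$, with $\|w_j\|<\epsilon_j$. Both $w_j$ and $-w_j$ are regular on a ball $\mathcal B_j\subset E$ centered at $0$. Choose $\epsilon_{j-1}\le\epsilon_j$ so small that every word of length at most $nL$ and norm less than $\epsilon_{j-1}$ takes $0$ into $\mathcal B_j$.

For $\theta$ on the boundary of $[-1,1]^{n+1}$, let
$$w(\theta)=(\theta_0w_0)(\theta_1w_1)\cdots(\theta_nw_n).$$
The map $\theta\mapsto\Phi_{w(\theta)}(0)$ is continuous and odd, so it vanishes at some $\theta$. Some coordinate satisfies $|\theta_j|=1$, and block $j$ then starts at a state where it is regular.

Variations of block $j$ move the final state in all directions of $JE$, where $J$ is the product of the remaining $k\le nL$ state Jacobians. As $\epsilon_n\to0$, we have $J-A^k\to0$ uniformly over all choices made. By (5), $JE+E^s=\mathbb R^n$ once $\epsilon_n$ is small enough. ∎

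These lemmas yield the local criterion.

**Theorem 1:** Let $\phi$ be cubic near zero. Consensus is locally stabilizable if and only if $\rho_\perp<1$. If $\rho_\perp>1$, there are $\epsilon>0$ and arbitrarily small $x_0$ for which no input keeps $\|x_t\|+\|u_t\|<\epsilon$ for all $t$.

*Proof:* (a) *Sufficiency.* Let $\mathcal W$ be the stable manifold of $f(\cdot,0)$, and take a small word $w$ from Lemma 3. The map $w'\mapsto\Phi_{w'}(0)$ is transverse to $\mathcal W$ at $w$. By the implicit function theorem, each small $x_0$ admits a word $w'$ with $\Phi_{w'}(x_0)\in\mathcal W$, and $w'\to w$ as $x_0\to0$. Apply $w'$ and then hold $u=0$. The state converges exponentially, and the whole trajectory is small when $w$ and $x_0$ are small.

(b) *Necessity.* Suppose $\rho_\perp\ge1$. Let $\Pi$ be the orthogonal projection onto $E^\perp$, and put $\xi_t=\Pi x_t$ and $\bar A=\Pi A|_{E^\perp}$. Since $f(x_t-\xi_t,u_t)\in E$,
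$$\xi_{t+1}=\Pi\big[f(x_t,u_t)-f(x_t-\xi_t,u_t)\big]=\bar A\xi_t+r_t,$$
where $\|r_t\|\le\omega(\|x_t\|+\|u_t\|)\,\|\xi_t\|$ and $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Write $\xi=\xi^++\xi^-$, where $\xi^+$ is the spectral component for the eigenvalues of modulus $\rho_\perp$. Choose $0<\alpha<\beta<\rho_\perp$ and norms such that $|\bar A\xi^+|\ge\beta|\xi^+|$ and $|\bar A\xi^-|\le\alpha|\xi^-|$. For small $\epsilon$, the cone $|\xi^-|\le|\xi^+|$, $\xi^+\neq0$, is forward invariant as long as $\|x_t\|+\|u_t\|<\epsilon$. Start in this cone, and suppose that the bound holds for all $t$.

If $(x_t,u_t)\to0$, then $\xi^+_{t+1}=\bar A\xi^+_t+o(|\xi_t^+|)$. Hence $\liminf|\xi_t^+|^{1/t}\ge\rho_\perp\ge1$, and the convergence is not exponential. If $\rho_\perp>1$, take $\beta>1$. For small $\epsilon$, $|\xi_t^+|$ then grows geometrically, contradicting the bound. ∎

**Remark 1:** In the linear model $a=0$, the criterion involves the quotient by the controllable subspace of $(A,B)$, which can be strictly smaller than $E$. Any $a>0$ replaces that subspace by $E$.

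## IV. Main Results II: Open-Loop Control of Saturating Networks

In this section $\phi$ is any saturating response, and no condition is placed on $E$. The mechanism is that agents who chase a fast leader are nearly saturated, and so stop overreacting.

Put $\sigma=\sup\phi$. On $[0,\infty)$, $\phi'$ is nonincreasing, tends to $0$, and is positive exactly where $\phi<\sigma$. Choose $y_0>0$ with $0<\phi'(y_0)<1$, and then a speed $s_*<\sigma$ with
$$n(\sigma-s_*)<\sigma-\phi(y_0). \tag{6}$$
There is a unique $y_*$ with $\phi(y_*)=s_*$. It satisfies $y_*>y_0$ and $0<\phi'(y_*)<1$. Let $h=M^{-1}\mathbf 1\ge\mathbf 1$ and $\|e\|_h=\max_i|e_i|/h_i$.

**Lemma 4:** There is a box $K=\{\|e\|_h\le r_0\}$ such that, under every input with $\|u_{t+1}-u_t\|\le s_*$, the lag enters $K$ in finite time and never leaves it once inside.

*Proof:* Put $\eta=(\sigma-s_*)/2$ and choose $r_0$ with $\phi(r_0-2\sigma)\ge s_*+\eta$. Let $\|e\|_h\le r$ with $r\ge r_0$, and let $e'=F(e)+d$ with $\|d\|\le s_*$.

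The vector $q=rh-e$ is nonnegative, so $(Me)_i=r-(Mq)_i\ge r-q_i$. Therefore
$$rh_i-e_i'\ge q_i+\phi(r-q_i)-s_* .$$
If $q_i\ge2\sigma$, the right side is at least $\sigma-s_*$. Otherwise it is at least $\eta$, by the choice of $r_0$. The same argument applies to $-e$. Hence $\|e'\|_h\le r-\eta/\|h\|$, which gives both claims. ∎

If all leaders move at speed $s_*$, the lag evolves by $R(e)=F(e)+s_*\mathbf 1$. Lemma 5 shows that this motion erases the initial state.

**Lemma 5:** There are $C_0\ge1$ and $\lambda\in(0,1)$ such that, for every $t$, the map $R^t$ has Lipschitz constant at most $C_0\lambda^t$ on $K$ in the norm $\|\cdot\|_h$.

*Proof:* Let $e_t=R^t(e_0)$ with $e_0\in K$, and put $p_t=Me_t$. Summing the recursion gives
$$\sum_{t<T}\sum_i\big(\sigma-\phi(p_{t,i})\big)=Tn(\sigma-s_*)+\mathbf 1^\top(e_T-e_0).$$
The last term is uniformly bounded. By (6), within a time independent of $e_0$, some inner sum is less than $\sigma-\phi(y_0)$. Its terms are nonnegative, so $p_t>y_0\mathbf 1$ at that time.

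The vector $p_t$ evolves by
$$\Psi(p)=p-\phi(p)+W_F\phi(p)+s_*M\mathbf 1 .$$
This map preserves order on $\{p\ge y_0\mathbf 1\}$. Also, $\Psi(y\mathbf 1)=y\mathbf 1+(s_*-\phi(y))M\mathbf 1$ for scalar $y$, and $M\mathbf 1=B\mathbf 1\ge0$.

Choose $y_1\ge y_*$ that bounds all entries of $MK$. The iterates of $y_0\mathbf 1$ increase, those of $y_1\mathbf 1$ decrease, and they enclose the fixed point $y_*\mathbf 1$. Both limits are fixed points. A fixed point satisfies $M(\phi(p)-s_*\mathbf 1)=0$, so it equals $y_*\mathbf 1$. By comparison, $p_t\to y_*\mathbf 1$ uniformly in $e_0\in K$.

Consequently the Jacobian of $R$ at $e_t$ converges uniformly to $I-\phi'(y_*)M$. This matrix is nonnegative and maps $h$ to $h-\phi'(y_*)\mathbf 1$, so its $\|\cdot\|_h$ operator norm is less than one. The chain rule and the convexity of $K$ complete the proof. ∎

A fast leader removes the oscillations but leaves the followers strung out behind it. It remains to stop the network exactly at consensus without losing the contraction.

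A *zigzag of length $T$* is a continuous, piecewise linear function $\zeta:[0,T]\to\mathbb R$ with slopes $\pm s_*$ and $\zeta(0)=0$. Its word is $z=(\zeta(0)\mathbf 1,\dots,\zeta(T-1)\mathbf 1)$.

**Theorem 2:** Let $\phi$ be saturating. There are constants $C_1,\alpha>0$ with the following properties.

(a) For every integer $T\geq1$, some zigzag of length $T$, with at most $n+1$ reversals and $\zeta(T)=0$, satisfies
$$\Phi_z(0)=0,\qquad \Phi_z(K)\subset K,\qquad \operatorname{Lip}(\Phi_z|_K)\le C_1\lambda^T .$$

(b) Let $T$ be large. Append a pause of $\tau\le\alpha T$ zeros to $z$, where $\tau=0$ is allowed, and repeat the resulting word periodically. Then consensus is an exponentially stable, globally attracting fixed point of the period map. From every initial state, the largest deviation from consensus during the $k$th pause tends to zero exponentially in $k$.

*Proof:* (a) Let $\theta\in\mathbb R^{n+2}$ satisfy $\sum_j|\theta_j|=T$. Divide $[0,T]$ into consecutive intervals of lengths $|\theta_j|$, and give $\zeta_\theta$ the slope $s_*\operatorname{sgn}\theta_j$ on the $j$th one. Let $z_\theta$ be its word. The map
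$$\theta\mapsto\big(\zeta_\theta(T),\,\Phi_{z_\theta}(0)\big)\in\mathbb R^{n+1}$$
is continuous and odd. Take $\zeta=\zeta_\theta$ at one of its zeros.

Since $\zeta(0)=\zeta(T)=0$, the lag equals $-x$ at both ends. Lemma 4 and the symmetry of $K$ give $\Phi_z(K)\subset K$.

Let $\Lambda>1$ be a global Lipschitz constant of $F$. At most $n+1$ unit time steps contain a reversal in their interior. The other steps form at most $n+2$ runs of constant speed. Each run applies a power of $R$ or of $e\mapsto-R(-e)$. By Lemma 5,
$$\operatorname{Lip}(\Phi_z|_K)\le C_0^{\,n+2}\Lambda^{n+1}\lambda^{T-n-1}.$$

(b) Choose $\alpha>0$ with $\Lambda^\alpha\lambda<1$. The period map fixes $0$ and preserves $K$. Its Lipschitz constant on $K$ is at most $C_1(\Lambda^\alpha\lambda)^T$, which is less than one for large $T$. Every trajectory enters $K$ by Lemma 4, and then converges geometrically at the period boundaries. Since $\Phi_z(0)=0=f(0,0)$, the states during a pause are bounded by a constant multiple of the state at the start of that period. ∎

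Thus a leader that observes nothing can hold the network asymptotically at consensus for a positive fraction of the time, however unstable that consensus is. Between the pauses, it moves the opinions away from the target.

## V. Global Consensus Control of Dynamic Polarization

### A. Arbitrary Directed Networks

Combining Sections III and IV gives the main result.

**Theorem 3:** Let $\phi$ be saturating and cubic near zero, as in the saturated M-NOD.

(a) Consensus is globally stabilizable if and only if $\rho_\perp<1$.

(b) If $E=\mathbb R^n$, then for every $\gamma>0$, every initial state can be steered to exact consensus in finite time.

*Proof:* (a) Necessity follows from Theorem 1. For sufficiency, repeat a long zigzag until the state is small enough for Theorem 1 to apply.

(b) By Lemma 2, choose a word $w$ that is regular at $0$, begins with $0$, and has $\|w\|\le s_*/2$. By the implicit function theorem, there are neighborhoods $U_0$ of $0$ and $U_1$ of $\Phi_w(0)$ such that every point of $U_0$ can be steered exactly to every point of $U_1$. Shrink $U_0$ so that $\Phi_w(U_0)\subset U_1$.

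By Theorem 2, choose a zigzag word $z$ with $\Phi_z(K)\subset U_0$. The word $p=zw$ satisfies $\Phi_p(K)\subset U_1$. It begins with $0$, and its increments, including a final return to $0$, are at most $s_*$. Hence $\Phi_{\vartheta p}(K)\subset K$ whenever $|\vartheta|\le1$.

By Borsuk–Ulam, some $\theta$ on the boundary of $[-1,1]^{n+1}$ makes the word $(\theta_0p)\cdots(\theta_np)$ return $0$ to $0$. Replacing $\theta$ by $-\theta$ if necessary, we have $\theta_j=1$ for some $j$. The state $x^*$ after block $j$ lies in $\Phi_p(K)\subset U_1$, and the remaining blocks take $x^*$ exactly to $0$.

Now let $x_0$ be arbitrary. Repetitions of $z$ take it into $K$ and then into $U_0$. From there it can be steered to $x^*$, and then to $0$. ∎

**Corollary 1:** Fix a digraph in which one leader reaches all followers and every follower has a self-loop. For almost all row-stochastic weights on this digraph, and for all $\gamma,a>0$, the leader can steer the saturated M-NOD from every state to any prescribed consensus in finite time.

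*Proof:* The followers' off-diagonal weights are free parameters. Consider a partition with a cell $S$ of size at least two. Some $i\in S$ gives positive weight to a leader or to another cell. Requiring a second member of $S$ to give the same weight is a nontrivial linear equation. There are finitely many partitions, so $E=\mathbb R^n$ almost everywhere. Apply Theorem 3(b). ∎

### B. The Complete Graph

Let $W_{ij}=1/(N-1)$ for $i\ne j$, and put $c=N/(N-1)$ and $\bar\gamma=c\gamma$. The polarization regime of [1] is $2<\bar\gamma<3$.

**Remark 2:** If $n\ge2$, all followers form one equitable cell, and $\rho_\perp=|1-\bar\gamma|$. By Theorem 1, for $\bar\gamma>2$ no input makes consensus Lyapunov stable, even with $N-2$ leaders. The stability statements in [1, Theorems 5–7] hold on the line where all followers agree, but not in the full state space when $n\ge2$.

Although consensus is unstable, one agent can reach it exactly by using the fold in the update map. Theorem 4 concerns the unmodified model.

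**Theorem 4:** Consider (1) on the complete graph with $N\ge3$, one leader, and $2<\bar\gamma<3$. Let $\Delta=\max_i x_{0,i}-\min_i x_{0,i}$.

(a) If $\Delta<2/(c\sqrt a)$, any prescribed consensus can be reached in finite time. From the symmetric polarized orbit of [1], two steps suffice.

(b) If $\Delta\ge2/(c\sqrt a)$, no input yields convergence to consensus.

*Proof:* Let $\bar v$ be the current mean of all $N$ opinions, and put $\xi_i=c\sqrt a\,(x_i-\bar v)$. Through its choice of $u$, the leader can shift all $\xi_i$ by any common amount. The updated opinions satisfy $c\sqrt a\,(x_i'-\bar v)=g(\xi_i)$, where
$$g(\xi)=\bar\gamma\,\xi(\xi^2-\ell^2),\qquad \ell^2=1-1/\bar\gamma .$$
Let $r$ be half the spread of the $\xi_i$, so that initially $r=c\sqrt a\,\Delta/2$. We use the identity
$$g(p)-g(q)=\bar\gamma(p-q)(p^2+pq+q^2-\ell^2). \tag{7}$$

(b) If $|p-q|\ge2$, then $p^2+pq+q^2\ge1$, and (7) gives $|g(p)-g(q)|\ge|p-q|$. The extreme followers therefore never get closer.

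(a) For $|\xi|\le2\ell/\sqrt3$,
$$|g(\xi)|\le\tfrac{2}{3\sqrt3}(\bar\gamma-1)\ell<\ell. \tag{8}$$
If $\ell<r<1$, center the $\xi_i$ at $0$. The new half-spread is at most $\max\{g(r),\ell\}$. The ratio $g(r)/r$ is increasing and less than one on $(\ell,1)$, so finitely many such steps give $r\le\ell$.

If $0<r\le\ell$, center the $\xi_i$ at $k=\sqrt{(\ell^2-r^2)/3}$. Then $g(k+r)=g(k-r)$ by (7), so the two extreme opinions merge. Cauchy–Schwarz gives $k+r\le2\ell/\sqrt3$, so the half-spread remains at most $\ell$ by (8).

After at most $n-1$ merging steps, all followers agree. Since (1) is onto, one more step puts them at the target, where the leader joins them. On the polarized orbit there are two opinions, with $r=\sqrt{1-2/\bar\gamma}<\ell$. One merging step is then enough. ∎

## VI. Examples

The first example shows that Theorem 3 goes beyond linearization. Take the path $1-2-3-4-5$, let each agent average its neighbors uniformly, and let agent $2$ be the leader. In the linearization, $x_1-2x_3+x_5$ is multiplied by $1-\gamma$ at each step, regardless of the input. For $\gamma>2$, the linearization is therefore not stabilizable.

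However, the weights given to the leader separate agents $1$ and $3$ from each other and from $\{4,5\}$. The weight given to agent $3$ then separates $4$ from $5$. Hence $E=\mathbb R^4$, and the saturated M-NOD can be steered from every state to exact consensus, for every $\gamma$.

The second example shows that Theorem 2 cannot be strengthened to convergence at all times, even with full state information.

**Proposition 1:** Consider the saturated M-NOD with $a=1/3$ and $\gamma=1.001$. Let three followers form a directed cycle, each giving weight $1/\gamma$ to its predecessor and the rest to one leader. If their initial opinions are not all equal, no input yields convergence to consensus.

*Proof:* See Appendix B. ∎

## VII. Conclusion

When the leaders reach every follower, stabilization of M-NOD is decided by a color refinement and one spectral radius. The criterion is local for the cubic response and global once that response saturates. When it fails, a saturating network can still be returned to consensus periodically, in the sense of Theorem 2.

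Reaching an unstable consensus is a weaker goal than stabilizing it. Theorem 4 and Proposition 1 show that this may or may not be possible when $\rho_\perp>1$. We do not know whether it is always possible for the saturated model on connected undirected graphs. Computing the zigzag efficiently is also left open.

## VIII. Appendix

### A. Proof of Lemma 1

*Step 1: Passing to infinity.* Let $d=\dim Z\ge1$. Let $Z_\infty$ be the set of limits of sequences $\epsilon_jz_j$, where $z_j\in Z$ and $\epsilon_j\to0$ in $\mathbb C$. This is the affine cone over the intersection of the projective closure of $Z$ with the hyperplane at infinity. Its irreducible components are therefore cones of dimension $d$. The set $Z_\infty$ is invariant under translation by the connected group $D\mathbb C^m$, and hence so is each component.

Put $H(z)=(Mz)^3$. If $\epsilon_jz_j\to z$, then $\epsilon_j^3F(z_j)\to\gamma aH(z)$. Thus $H(Z_\infty)\subset Z_\infty$. Since $H$ is a finite morphism, it maps each component onto a component. There is consequently a cycle of components $X_1,\dots,X_r$ with $H(X_k)=X_{k+1}$, indices taken modulo $r$.

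Define the linear spaces $V_k=\{v:X_k+\mathbb Cv\subset X_k\}$. Then
$$\mathbf 1\in D\mathbb C^m\subset V_k\subset X_k .$$

*Step 2: Producing new directions.* Fix $k$, and put $Y=MX_k$ and $U=MV_k$. Cubing maps $Y$ onto $X_{k+1}$, which contains $\mathbf 1$. Let $Y^\circ$ be the set of smooth points $y\in Y$ that have no zero entry and for which $y^3$ is a smooth point of $X_{k+1}$. This is a nonempty Zariski open subset of $Y$.

At such a point, cubing has an invertible derivative. Both varieties have dimension $d$, so their tangent spaces satisfy
$$T_{y^3}X_{k+1}=y^2\circ T_yY. \tag{9}$$
The left side contains $\mathbf 1$, so $y^{-2}\in T_yY$.

For $q\in U$, translation by $\tau q$ preserves $Y$, and hence $T_{y+\tau q}Y=T_yY$. Therefore $(y+\tau q)^{-2}\in T_yY$ for all small $\tau$. Expanding in $\tau$ and using (9) gives
$$(q/y)^j\in T_{y^3}X_{k+1}\qquad(j\ge0). \tag{10}$$

Put $i$ and $i'$ in the same cell if $q_i/y_i=q_{i'}/y_{i'}$ for all $(q,y)\in U\times Y^\circ$. Let $P$ be the complex partition space of these cells. Since $U\times Y^\circ$ is irreducible, for generic $(q,y)$ the vector $q/y$ takes different values on different cells. Its powers then span $P$.

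By (10), every $v\in P$ is tangent to $X_{k+1}$ on a Zariski dense set. Differentiation along $v$ thus preserves the ideal of $X_{k+1}$. Taylor's formula shows that translation along $v$ preserves $X_{k+1}$. Hence $P\subset V_{k+1}$.

*Step 3: Counting dimensions.* For each $y\in Y^\circ$, the linear map $q\mapsto q/y$ injects $U$ into $P$. Therefore
$$\dim V_k\le\dim P\le\dim V_{k+1}.$$
Going around the cycle forces equality throughout. Thus $V_{k+1}=P$, and $U=y\circ P$ for every $y\in Y^\circ$.

Since $\mathbf 1\in P$, we obtain $Y^\circ\subset U\subset Y$. Hence $Y=U$, that is, $X_k=V_k$. This holds for all $k$, so every $X_k$ is a partition space, and $X_{k+1}=P$.

The space $Y=MX_k$ is now defined over $\mathbb R$, so $Y^\circ$ contains a real vector $y$. Since $y^3\in P$ and real cubing is injective, $y\in P$. Consequently $MX_k=y\circ P=X_{k+1}$.

The intersection $\bigcap_kX_k$ is therefore an $M$-invariant partition space. It contains $\operatorname{ran}D$, and hence $\operatorname{ran}B$. It is thus equitable and contains $E$, which gives $d\ge\dim E$. ∎

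### B. Proof of Proposition 1

Put $b=1/\gamma$ and take indices modulo $3$. Define
$$y_i=(1-b)u+bx_{i-1}-x_i,\qquad d_i=x_i-x_{i-1}.$$
Then $y_i-y_{i-1}=bd_{i-1}-d_i$. Let $g_i$ be the mean of $\phi'(y)=\gamma(1-\min\{y^2,1\})$ between $y_{i-1}$ and $y_i$, or its value there if these points coincide. One update gives
$$d_i'=d_i+g_i(y_i-y_{i-1})=(1-g_i)d_i+bg_id_{i-1}. \tag{11}$$

We first show that $d\neq0$ implies $d'\ne0$. Otherwise the determinant of (11) vanishes:
$$\prod_i(1-g_i)+b^3\prod_ig_i=0. \tag{12}$$
This forces $g_i\ge1$ for some $i$. Let $Q=\max\{|y_i|,|y_{i-1}|\}$. On at least a quarter of the interval between these two points, $|y|\ge Q/2$. Hence
$$\tfrac14\min\{Q^2/4,1\}\le1-1/\gamma<0.001,$$
and $Q<0.127$.

Since $d_i'=0$, equation (11) gives $|d_i|<0.26$ and $|d_{i-1}|\le0.001|d_i|$. The $d_j$ sum to zero, so $|y_{i-1}-y_{i-2}|=|bd_{i-2}-d_{i-1}|<0.27$. Thus all $|y_j|<0.4$ and all $g_j\in[0.84,1.001]$. Then $|1-g_j|<bg_j$ for every $j$, contradicting (12).

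So $d$ never vanishes along the trajectory. If the opinions converged to consensus, all $g_i$ would tend to $\gamma$, and (11) would tend to the map $d_i\mapsto d_{i-1}-0.001d_i$. On the zero-sum plane, this map multiplies the Euclidean norm by $\sqrt{1.001001}>1$. The norm of $d$ would eventually increase at every step, contradicting $d\to0$. ∎
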